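\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Number of Random Selections Needed for Epidemic Data Dissemination in Fully Connected Networks of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $n$ anonymous nodes in a fully connected network holds a piece of data. The nodes start together and work in synchronous rounds. In a round each node may select at most $c$ peers uniformly at random, $c$ fixed, and exchange any information with them; there is no other way to make contact. We ask how many random selections, useful or not, it takes to infect all nodes with high probability. If $n$ is known, the threshold is $(2\log 2)\,n$. We find the threshold, with its constant, when a single algorithm must serve all large $n$:
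1) for a deadline of $A\log_{c+1}n$ rounds, $A>1$, it is $(2\log 2/\log A)\,n\log\log n$;
2) for a deadline $g(\log_{c+1}n)$, with $g(x)/x$ nondecreasing and greater than $1$, it is $(2\log 2)\,n$ times the number of iterations of $g$ that lead from $1$ to $\log_{c+1}n$;
3) no such algorithm, however slow, gets by with $O(n)$ selections.
The lower bound allows unlimited memory and message length. It rests on a fluid limit that holds for $(1-\eps)\log_{c+1}n$ rounds for every algorithm whose limit makes $o(\log n)$ selections per node in that time. The matching algorithms periodically disseminate the news that the data has not yet arrived.
\end{abstract}

\section{Introduction}

An \emph{epidemic algorithm} spreads a piece of data by letting the nodes of a network contact random peers \cite{demers,karp}. A node that has the data is \emph{infected}, and a node that lacks it is \emph{susceptible}. Time is divided into \emph{rounds}. In each round a node makes at most $c$ \emph{random selections}, where $c$ is the \emph{fanout}. A selection is a \emph{push} if the selecting node is infected and a \emph{pull} if it is susceptible. Throughout this paper the network is fully connected, has $n$ nodes, and starts with one infected node.

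\c{C}a\u{g}lar and Sezer \cite{cs} take the random selection, in place of the round, as the elementary step of the push algorithm, and derive fluid and diffusion limits from this point of view. Their comparison of push and pull \cite[Section 4.1]{cs} ends with two proposals. The first is to compare algorithms by taking into account how many selections they make, since a pull round occupies almost the whole network when few nodes are infected. The second is a heuristic: push until half of the network is infected, then pull. They leave open how the nodes are to detect the moment of the switch.

Taken together, the proposals lead to a basic question. What is the least number of random selections with which \emph{any} algorithm can infect the network? If the nodes know $n$, they can compute the moment of the switch, and an elementary argument shows that switching at one half is optimal and costs about $(2\log2)n$ selections (Proposition \ref{p:known}). The subject of this paper is the case in which they do not know $n$. A susceptible node then cannot tell whether it has been missed or whether the network is so large that the data is still rare. We compute the exact first-order price of this uncertainty.

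Section \ref{s:model} defines the model and states the main result, Theorem \ref{t:main}. The nodes are anonymous, start together, and reach each other only through random selections; otherwise they are unrestricted. Suppose that one algorithm must, for all large $n$ and with high probability, infect the network in $g(\log_{c+1}n)$ rounds, where $g(x)/x$ is nondecreasing and greater than $1$. The theorem says that the threshold for the number of selections is
\begin{equation}\label{e:main}
(2\log 2)\;n\;g^*(\log_{c+1}n),
\end{equation}
where $g^*(x)$ is the number of iterations of $g$ that lead from $1$ to $x$. Every larger constant in place of $2\log 2$ can be achieved, and no smaller one can. For a logarithmic deadline \eqref{e:main} is of order $n\log\log n$, and for a polynomial one it is of order $n\log^*n$. It is never linear in $n$.

Section \ref{s:fluid} develops the main tool. Every algorithm has a fluid limit, which describes an infinite network in which the data never shows up. Theorem \ref{t:fluid} says that the finite network follows this limit for $(1-\eps)\log_{c+1}n$ rounds, provided that the limit makes few selections. This time horizon is the best possible, and the constant in \eqref{e:main} depends on reaching it.

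Section \ref{s:lower} proves the lower bound. Consider a smaller size $m$, and the time window from $(1-\eps)\log_{c+1}m$ to the deadline for $m$. If the algorithm is to work economically at size $m$, then in the fluid limit almost every node must hear, directly or indirectly, from very many others during this window. We show that this costs $2\log2$ selections per node, as much as a complete dissemination. A network of size $n$ follows the fluid limit through about $g^*(\log_{c+1}n)$ disjoint windows, and it pays for each of them.

Section \ref{s:upper} gives the matching algorithm. Once in each window a few scouts sample the network. If they do not find the data, they issue an all-clear, which is pushed to half of the network and pulled by the other half. The nodes that get no all-clear keep pulling, and so they find the data once it is widespread. Thus the heuristic of \cite{cs} is the building block of an optimal algorithm, in which it is applied to the all-clear. Three routine estimates are deferred to the appendix.

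Let us now describe earlier work. The number of rounds of the plain push algorithm is known very precisely \cite{frieze,pittel,daknama}, and \cite{kostrygin} treats a large class of related processes. Plain push makes about $n\log n$ selections. The closest results on costs are those of Karp, Schindelhauer, Shenker and V\"ocking \cite{karp} and of Mercier, Hayez and Matos \cite{mercier}. In \cite{karp} every node makes a selection in every round, free of charge, and only transmissions of the data are counted. Order $n\log\log n$ transmissions are sufficient, and they are necessary for the address-oblivious algorithms considered there. That bound has a different origin from ours, which disappears when $n$ is known. In \cite{mercier} a pull request reveals that its sender is susceptible, and $O(n)$ transmissions suffice; that paper also analyzes a push phase, whose length is set in terms of $n$, followed by a pull phase. Doerr and Fouz \cite{fouz} do count all contacts. They achieve logarithmic time with $O(n)$ contacts by following a cyclic order of the addresses, so some restriction on addressing is needed for a bound like \eqref{e:main}. See \cite{avin,malkhi} for the power of direct addressing. We know of no earlier lower bound that charges for all random selections and exploits the ignorance of $n$.

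Several of our ingredients are borrowed. The rule to push early and pull late, and the counter that stops the pushes in Section \ref{s:upper}, go back to Demers et al.\ \cite{demers}. Views, and the idea that an anonymous node cannot tell a small network from a large one, are classical \cite{angluin,itai,yamashita}; see \cite{doty} for an impossibility result on population protocols of unknown size. The usual route to a fluid limit is to show that all \emph{possible} influences on a node form a tree \cite{graham}. Here that works for only about $\frac12\log_{2c+1}n$ rounds. To go further we plant the \emph{actual} history of one node in the network, and use the resulting coupling in the way that size-biased couplings are used to prove concentration \cite{ghosh}.

Section \ref{s:conclusion} discusses the limitations of the results and some open problems.

\section{Algorithms and Their Cost}\label{s:model}

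The fanout $c\ge1$ is fixed, $\log$ is the natural logarithm, and
\[
\ell_n\doteq\log_{c+1}n .
\]
An event holds with high probability (whp) if its probability tends to $1$ as $n\to\infty$. The $j$-fold iterate of a function $g$ is written $g^{(j)}$. We always assume that $n$ is large.

\subsection{Views}

Each node has a private \emph{seed}; the seeds are independent and uniform on $[0,1]$. The initially infected node is the \emph{source}. The \emph{view} $X_v(s)$ records everything that node $v$ can know at time $s$. The view $X_v(0)$ is the seed of $v$, together with a mark if $v$ is the source.

An \emph{algorithm} is a measurable function $\kappa$ from views to $\{0,1,\dots,c\}$. Round $s$ takes place between times $s$ and $s+1$. In it, each node $v$ independently draws a uniformly random list of $c$ distinct other nodes and selects the first $\kappa(X_v(s))$ of them. The position of a selection in the list is its \emph{slot}, and its two ends are \emph{partners}. The new view $X_v(s+1)$ consists of
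\begin{itemize}
\item the old view $X_v(s)$,
\item the list of the views at time $s$ of the nodes that $v$ selected,
\item the set of pairs $(X_u(s),j)$ such that $u$ selected $v$ in slot $j$.
\end{itemize}
A node is infected when its view contains the mark of the source.

A view contains the seeds of all nodes that have influenced it. It therefore determines the outcome of any conversation that two partners can hold on the basis of what they knew at the start of the round. Nodes may count rounds, use their seeds as names, and send messages of any length. They may not contact a node by name, keep a connection beyond its round, or relay information within a round.

Let $\nu_n$ be the first time at which all nodes are infected, and let $\tau_n$ be the number of selections made before time $\nu_n$. We set $\tau_n\doteq\infty$ if $\nu_n=\infty$.

\subsection{Networks of known size}

We begin with the benchmark in which $\kappa$ may depend on $n$. The lower bound is the random walk of \cite{cs} with a choice of push or pull at each step.

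\begin{proposition}\label{p:known}
If $b<2\log2$, then whp $\tau_n>bn$ for every sequence of algorithms. If $b>2\log2$, there are algorithms, depending on $n$, for which whp $\tau_n\le bn$ and $\nu_n\le(1+o(1))\ell_n$.
\end{proposition}

\begin{proof}
Reveal the selections one at a time. Count the nodes that are infected, or that will be infected at the end of the current round because of the selections revealed so far. When the count is $i$, a push increases it with probability at most $(n-i)/(n-c)$, and a pull with probability at most $i/(n-c)$. Hence $\tau_n$ stochastically dominates a sum of independent geometric variables with success probabilities $\min\{1,\max(i,n-i)/(n-c)\}$, $1\le i<n$. The variance of this sum is at most $2n$. Its mean is $(\Lambda(1)+o(1))n$, where
\begin{equation}\label{e:Lambda}
\Lambda(y)\doteq\int_0^y\frac{dz}{\max(z,1-z)},\qquad \Lambda(1)=2\log2 .
\end{equation}
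Chebyshev's inequality gives the first claim. The second is proved in the appendix.
\end{proof}

\subsection{Networks of unknown size}

An algorithm is \emph{size-oblivious} if the same $\kappa$ is used for every $n$. A \emph{deadline function} is a function $g$ on $[1,\infty)$ such that $g(x)/x$ is nondecreasing and $A\doteq g(1)>1$. Such a function is increasing, and
\begin{equation}\label{e:g}
g(x)\ge Ax,\qquad g^{(j)}(\theta x)\ge\theta g^{(j)}(x)\qquad(x,\theta\ge1,\ j\ge0).
\end{equation}
Define
\[
g^*(x)\doteq\min\{j\ge0: g^{(j)}(1)\ge x\}.
\]
Then $g^*(x)\to\infty$ and $g^*(x)=O(\log x)$. Multiplying $x$ by a constant changes $g^*(x)$ by $O(1)$.

\begin{theorem}\label{t:main}
Let $g$ be a deadline function.

\emph{(a)} Let $b>2\log2$. There is a size-oblivious algorithm that whp satisfies $\nu_n\le g(\ell_n)$ and makes at most $b\,n\,g^*(\ell_n)$ selections in its entire run, including those after time $\nu_n$.

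\emph{(b)} Let $b<2\log2$. Every size-oblivious algorithm satisfies
\begin{equation}\label{e:lower}
\liminf_{n\to\infty}\ \p\big(\nu_n\le g(\ell_n),\ \tau_n\le b\,n\,g^*(\ell_n)\big)=0 .
\end{equation}
Moreover, if
\begin{equation}\label{e:H}
\liminf_{n\to\infty}\ \p\big(\nu_n\le g(\ell_n),\ \tau_n\le\gamma n\log n\big)>0\quad\text{for every }\gamma>0,
\end{equation}
then whp $\tau_n>b\,n\,g^*(\ell_n)$.
\end{theorem}

By the last statement, an algorithm that meets the deadline with $o(n\log n)$ selections pays the price \eqref{e:main} at \emph{every} large size. Table \ref{tab:1} lists three cases of the theorem. Only the values of $g$ at large arguments matter, so $g$ may be redefined on a bounded interval to make it a deadline function. For a numerical example take $c=1$. Plain push needs about $(1+\log2)\log_2n$ rounds \cite{frieze,pittel}, and the threshold for this deadline is about $2.63\,n\log\log n$.

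\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Deadline in rounds & $n$ known & $n$ unknown\\
\hline
$A\log_{c+1}n$,\quad $A>1$ & $(2\log2)\,n$ & $(2\log 2/\log A)\,n\log\log n$\\
$(\log n)^B$,\quad $B>1$ & $(2\log2)\,n$ & $(2\log 2/\log B)\,n\log\log\log n$\\
$n^B$,\quad $B>0$ & $(2\log2)\,n$ & $(2\log2)\,n\log^*n$\\
\hline
\end{tabular}
\caption{Thresholds for the number of random selections}
\label{tab:1}
\end{table}

\begin{corollary}
There is no size-oblivious algorithm with $\liminf_n\p(\tau_n\le Cn)>0$ for some constant $C$. For every sequence $\omega_n\to\infty$ there is one for which whp $\tau_n\le\omega_n n$.
\end{corollary}

\begin{proof}
Suppose that an algorithm of the first kind exists. Choose finite times $d_n$ with $\liminf_n\p(\nu_n\le d_n,\tau_n\le Cn)>0$. Then \eqref{e:H} holds for $g(x)\doteq x\max(2,\max\{d_m:\ell_m\le x\})$. By Theorem \ref{t:main}(b), $\tau_n/n\to\infty$ in probability, a contradiction. For the second claim apply Theorem \ref{t:main}(a) to a $g$ that grows so fast that eventually $2g^*(\ell_n)\le\omega_n$.
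\end{proof}

\section{The Fluid Limit of an Arbitrary Algorithm}\label{s:fluid}

In this section and the next, $C$ and the constants in $O(\cdot)$ may depend on $c$ and on parameters declared fixed. Until subsection \ref{ss:sum} they do not depend on the algorithm.

The \emph{fluid limit} of $\kappa$ is a sequence of laws $\mu_s$ on views. Let $\mu_0$ be the law of an unmarked seed. Given $\mu_s$, put
\[
\alpha_s\doteq\int\kappa\,d\mu_s .
\]
Draw a view $x$ from $\mu_s$. Let it select $\kappa(x)$ independent views with law $\mu_s$. Independently, let it be selected by a Poisson$(\alpha_s)$ number of independent pairs $(z,j)$ with law $\ind\{1\le j\le\kappa(z)\}\mu_s(dz)/\alpha_s$. The resulting view has law $\mu_{s+1}$. The number of selections per node before time $t$ in the fluid limit is
\[
f(t)\doteq\sum_{s<t}\alpha_s\le ct .
\]
The corresponding rate in the network, and its deviation from the limit, are
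\[
a_s\doteq\frac1n\sum_v\kappa(X_v(s)),\qquad \Delta_s\doteq a_s-\alpha_s .
\]

\begin{theorem}\label{t:fluid}
For every $\eps\in(0,1)$ there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\kappa$ be any algorithm, and let $t$ be an integer with
\begin{equation}\label{e:hyp}
0\le t\le(1-\eps)\ell_n,\qquad f(t)\le\gamma\log n .
\end{equation}
Then, with probability at least $1-n^{-\gamma}$, we have $|\Delta_s|\le n^{-\gamma}$ for all $s\le t$, and at most $n^{1-\gamma}$ nodes are infected at time $t$.
\end{theorem}

The theorem also controls the proportion of nodes whose view at time $t$ lies in any given measurable set: redefine $\kappa$ at time $t$ to be the indicator of that set. The factor $1-\eps$ cannot be replaced by $1$. Indeed, plain push has $f\equiv0$, while its rate $a_s$ is of order $1$ at time $\lfloor\ell_n\rfloor$.

\subsection{Planting a view}

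A view $x$ at time $t$ is built from nested earlier views. For $s\le t$ we call the views at time $s$ that occur in it its \emph{constituents at time $s$}. Their number, counted with multiplicity, is $N_s(x)$. Thus $N_0(x)\ge\dots\ge N_t(x)=1$. For a tuple of views, $N_s$ is the sum over its entries.

Views in the fluid limit are small when few selections are made. The point of the next bound is that the base $c+2$ does not depend on $p$. The proof is in the appendix.

\begin{proposition}\label{p:moments}
For every integer $p\ge2$ there is $C_p$ such that, for every algorithm and all $s\le t$,
\[
\int N_s^p\,d\mu_t\le(c+2)^{t-s}e^{C_p(f(t)-f(s))}.
\]
\end{proposition}

In the network, each constituent belongs to a node. The \emph{support} of a view is the set of nodes to which its constituents at time $0$ belong. A tuple of nodes is \emph{clean} at time $t$ if the constituents at time $0$ of their views, counted with multiplicity, belong to distinct nodes other than the source. A clean node is susceptible.

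Let $x$ be an $r$-tuple of views drawn from $\mu_t^{\otimes r}$, with $N_0(x)\le\sqrt n$. Assign distinct uniformly random nodes, other than the source, to its constituents at time $0$. Give each later constituent the node of its own old view. This produces a \emph{pattern}, which consists of
\begin{itemize}
\item sets of nodes $B_0\supseteq\dots\supseteq B_t$ with $|B_s|=N_s(x)$, and an order on the \emph{roots} $B_t$;
\item for each $u\in B_s\setminus B_{s+1}$, one \emph{prescribed} selection of round $s$, with its direction and slot, that joins $u$ to a node of $B_{s+1}$.
\end{itemize}
The \emph{planted run} is the following modification of the network. The nodes of $B_0$ get their seeds from $x$. In each round $s<t$ the lists are drawn, given the past, conditionally on the event
\begin{equation}\label{e:event}
\begin{gathered}
\text{the prescribed selections are made,}\\
\text{and no other selection lands in }B_{s+1}.
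\end{gathered}
\end{equation}
By induction, the nodes of $B_s$ have at time $s$ the views that $x$ assigns to them. We write $\E_x$ for the expectation over the pattern and the planted run.

\begin{proposition}\label{p:plant}
Let $r\in\{1,2\}$. Let $\Psi(x,a)$ be a bounded measurable function of an $r$-tuple $x$ of views at time $t$ and of $a=(a_0,\dots,a_t)$, which vanishes unless $N_0(x)\le\sqrt n$. Then
\begin{multline*}
\frac1{n^r}\sum_{v_1,\dots,v_r}\E\Big[\Psi\big((X_{v_i}(t))_{i\le r},a\big)\,\ind\{(v_1,\dots,v_r)\text{ is clean at time }t\}\Big]\\
=\int\E_x\Big[\Psi(x,a)\exp\Big(-\sum_{s<t}N_{s+1}(x)\Delta_s+\mathcal E\Big)\Big]\mu_t^{\otimes r}(dx),
\end{multline*}
where the random variable $\mathcal E$ satisfies $|\mathcal E|\le CN_0(x)^2(1+\sum_{s<t}a_s)/n$.
\end{proposition}

\begin{proof}
A pattern and seeds on $B_0$ determine an $r$-tuple $x$. Call them \emph{consistent} if $x$ obeys $\kappa$: each constituent at a positive time lists as many selected views as $\kappa$ prescribes for its old view, and each of its incoming pairs $(z,j)$ has $j\le\kappa(z)$. We compute densities of consistent pairs with respect to counting measure on patterns and Lebesgue measure on seeds.

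In the fluid limit, a constituent at time $s+1$ with $d$ incoming pairs contributes the Poisson weight $e^{-\alpha_s}\alpha_s^d/d!$. The factor $\alpha_s^d$ cancels the normalization of the $d$ pairs. The factor $1/d!$ cancels because the $d!$ orders of drawing the pairs give the same pattern. After the random assignment of nodes, the density is therefore
\begin{equation}\label{e:density}
\frac{\exp(-\sum_{s<t}N_{s+1}\alpha_s)}{(n-1)(n-2)\cdots(n-N_0)} .
\end{equation}

In the network, $(v_1,\dots,v_r)$ is clean exactly when there is a pattern with these roots that is consistent with the seeds and satisfies \eqref{e:event} in every round. This pattern is unique. Given the seeds on $B_0$, its contribution to the expectation on the left equals the expectation of $\Psi\prod_{s<t}P_s$ in the planted run, where $P_s$ is the unconditioned probability of \eqref{e:event} given the past.

To compute $P_s$, first reveal the $d_s\doteq N_s-N_{s+1}$ prescribed selections. Each has the right target with probability $1/(n-i)$ for some $1\le i\le c$. The other $na_s-d_s$ selections are made by nodes outside $B_{s+1}$. Given that the earlier ones avoid $B_{s+1}$, each of them does so with probability $1-N_{s+1}/(n-i)$ for some $1\le i\le c$. The only exceptions are at most $cd_s$ selections, made by nodes that also make a prescribed one, for which $N_{s+1}$ is replaced by $N_{s+1}-1$. Hence
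\[
\log P_s=-d_s\log n-N_{s+1}a_s+O\big((N_0^2a_s+N_0d_s)/n\big).
\]
Since $\sum_sd_s=N_0-r$, dividing $n^{-r}\prod_sP_s$ by \eqref{e:density} gives the stated exponential.
\end{proof}

The proof uses $\kappa$ in round $s$ only at the nodes of $B_s$. The proposition therefore remains true if the numbers of selections, still at most $c$ per node, are decided by a rule that depends on the past of the whole network. All we need is that the rule agrees with $\kappa$ at each node whose view is a constituent of some $x$ with $\Psi(x,\cdot)\ne0$. We will use this in Section \ref{s:lower}.

\subsection{Three estimates}\label{ss:estimates}

Fix $\eps$, assume \eqref{e:hyp}, and put
\[
\eta\doteq\eps/20,\qquad V\doteq n^\eta,\qquad p\doteq\lceil5/\eta\rceil .
\]
Take $\gamma\le\eta/3$ so small that $C_p\gamma\le1$ and $6\sqrt{2c\gamma}\le\eta/5$. Let
\[
R_s\doteq\big((c+2)^se^{C_pf(s)}\big)^{1/p}.
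\]
For $s\le t$ we have $R_s^p\le n^3$. Proposition \ref{p:moments} and Markov's inequality give
\begin{equation}\label{e:small}
\mu_s(N_0>V)\le n^{-2}\qquad(s\le t).
\end{equation}

We will measure $\Delta_u$ against the tolerances
\begin{equation}\label{e:delta}
\delta_0\doteq n^{-4\eta},\qquad
\delta_u\doteq\delta_0+6\sum_{s<u}\delta_s\int\kappa N_{s+1}\,d\mu_u .
\end{equation}
By the Cauchy--Schwarz inequality and Proposition \ref{p:moments}, the integral is at most $\sqrt{c\alpha_u}\,R_u/R_s$. Thus $\delta_u/R_u\le\delta_0+6\sqrt{c\alpha_u}\sum_{s<u}\delta_s/R_s$. Induction on the partial sums gives
\[
\sum_{s\le u}\frac{\delta_s}{R_s}\le(u+1)\,\delta_0\exp\Big(6\sum_{s\le u}\sqrt{c\alpha_s}\Big).
\]
Now $\sum_{s\le t}\sqrt{\alpha_s}\le\sqrt{tf(t)}+\sqrt c\le\sqrt{2\gamma}\log n+\sqrt c$ and $R_u\le n^{3\eta/5}$. Therefore
\begin{equation}\label{e:deltabound}
\delta_0\le\delta_u\le n^{-3\eta}\qquad(u\le t).
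\end{equation}

Let $\sigma$ be the first $s\le t$ with $|\Delta_s|\ge3\delta_s$, and let $\sigma\doteq\infty$ if there is none. Define
\[
\Pi_u\doteq\prod_{s<u}(1+c+4a_s),\qquad
\chi_u\doteq\prod_{s<u}\min\big\{1,(3-|\Delta_s|/\delta_s)_+\big\}.
\]
The cutoff $\chi_u$ vanishes unless $\sigma\ge u$, and it equals $1$ if $|\Delta_s|\le2\delta_s$ for all $s<u$. For $u\le t$, on the event $\{\sigma\ge u\}$,
\begin{equation}\label{e:Pi}
\Pi_u\le(c+1)^te^{2f(t)+o(1)}\le n^{1-19\eta}.
\end{equation}
On the same event, if $N_0(x)\le V^2$, then
\begin{equation}\label{e:tilt}
\sum_{s<u}N_{s+1}(x)|\Delta_s|\le3\sum_{s<u}N_{s+1}(x)\delta_s=O(n^{-\eta}\log n).
\end{equation}
In every application of Proposition \ref{p:plant} we will have $N_0\le V^2$ and $\sum_sa_s=O(\log n)$, so that $|\mathcal E|\le n^{-15\eta}$.

Let $F_w(s)$ be the set of nodes whose support at time $s$ contains $w$. Call a node \emph{regular} at time $s$ if it is clean and its view has $N_0\le V$. Let $J_s$ be the number of irregular nodes.

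\begin{proposition}\label{p:est}
Assume \eqref{e:hyp}, and let $u\le t$.

\emph{(i)} With probability at least $1-n^{-3}$, we have $|F_w(s)|\le6\Pi_s\log n$ for all $w$ and all $s\le t$, and no node takes part in more than $6\log n$ selections in any round before time $t$.

\emph{(ii)} $\E[J_u\ind\{\sigma\ge u\}]\le n^{1-17\eta}$.

\emph{(iii)} Let $\phi\doteq\omega(\Delta_u)\chi_u$, where $|\omega|\le1$ and $\omega$ has Lipschitz constant at most $1/\delta_0$. Let $x$ be a view of the fluid limit at some time not before $u$, with $N_0(x)\le V^2$. Then $|\E_x\phi-\E\phi|\le n^{-12\eta}$.
\end{proposition}

\begin{proof}
(i) Let $F$ be a set determined at time $s$, and let $Y$ be the number of nodes that select a member of $F$ in round $s$. Given the past, $Y$ is a sum of independent indicators with mean at most $2a_s|F|$. So the conditional mean of $e^Y$ is at most $e^{4a_s|F|}$, and $Y\le4a_s|F|+5\log n$ except with probability $n^{-5}$. Apply this to all singletons and all sets $F_w(s)$. The singletons give the second claim. The sets $F_w(s)$ give
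\[
|F_w(s+1)|\le(1+c+4a_s)|F_w(s)|+5\log n .
\]
Divide by $\Pi_{s+1}\ge2^{s+1}$ and sum to obtain the first claim.

(ii) A node $v$ can be irregular at time $s+1$ in three ways.

First, $v$ or one of its partners may be irregular at time $s$. Given the past, the expected number of such $v$ is at most $(1+c+2a_s)J_s$.

Second, all of them may be regular, while two entries of the list formed by $v$ and its partners have intersecting supports. There are at most $nV\max_w|F_w(s)|$ ordered pairs of regular nodes, equal or not, with intersecting supports. For a fixed pair, the expected number of lists in which it occupies two entries is $O(1/n)$. Indeed, either the two nodes are partners, or a further node is joined to them by two selections, which has probability $O(1/n^2)$ for each further node. So the conditional expected number of such $v$ is at most $CV\max_w|F_w(s)|$.

Third, $v$ may be clean at time $s+1$, with regular constituents at time $s$, but have $N_0>V$. On the event in (i) it then has $N_0\le V^2$. By Proposition \ref{p:plant}, \eqref{e:tilt} and \eqref{e:small}, the expected number of such $v$ on $\{\sigma>s\}$ is at most $2n\cdot n^{-2}+n\cdot n^{-3}\le1$.

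By (i), $\E[\max_w|F_w(s)|/\Pi_s]\le7\log n$. Both $\Pi_{s+1}$ and the event $\{\sigma\ge s+1\}$ are determined at time $s$. Hence
\[
\E\Big[\frac{J_{s+1}}{\Pi_{s+1}}\ind\{\sigma\ge s+1\}\Big]
\le\E\Big[\frac{J_s}{\Pi_s}\ind\{\sigma\ge s\}\Big]+CV\log n .
\]
Sum over $s<u$, and use $J_0=1$ and \eqref{e:Pi}.

(iii) Fix the pattern. We couple the planted run with an ordinary run; the symbols $a_s$, $\Pi_s$ and $\sigma$ refer to the ordinary one. The seeds agree outside $B_0$. Given the past, \eqref{e:event} imposes a separate condition on the list of each node. In the planted run, let a node keep its list from the ordinary run if this list meets its condition, and let it redraw from the conditional law otherwise. This gives the correct law. A node redraws only if it lies in $B_0$ or its list meets $B_0$. So the conditional expected number of nodes that redraw in a round is $O(V^2)$.

Put $D_0\doteq B_0$. Let $D_{s+1}$ consist of the nodes that lie in $D_s$ or redraw in round $s$, all entries of their lists in either run, and all nodes that select a member of $D_s$ in the ordinary run. By induction, a node outside $D_s$ has the same view at time $s$ in both runs. The conditional mean of $|D_{s+1}|$ is at most $(1+c+2a_s)|D_s|+CV^2$. Optional stopping gives $\E[|D_{\sigma\wedge u}|/\Pi_{\sigma\wedge u}]\le CV^2$. By \eqref{e:Pi},
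\[
\E|D_{\sigma\wedge u}|\le Cn^{1-17\eta}.
\]
For $s\le\sigma\wedge u$ the selection rates of the two runs differ by at most $c|D_{\sigma\wedge u}|/n$. Each factor of $\phi$ is bounded by $1$ and has Lipschitz constant at most $1/\delta_0$. If $\sigma\ge u$, the two values of $\phi$ therefore differ by at most
\[
\frac{(t+1)\,c\,|D_{\sigma\wedge u}|}{n\delta_0}.
\]
The same bound holds if $\sigma<u$, because then the factor with index $\sigma$ vanishes in the ordinary run. The mean of this bound is $O(n^{-13\eta}\log n)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:fluid}}

Fix $u\le t$, and take
\[
\phi\doteq\operatorname{sign}(\Delta_u)\,\min\big\{1,(|\Delta_u|/\delta_u-1)_+\big\}\,\chi_u .
\]
Since $\phi$ has the sign of $\Delta_u$ and vanishes when $|\Delta_u|\le\delta_u$,
\begin{equation}\label{e:stein1}
\E[\phi\Delta_u]\ge\delta_u\E|\phi| .
\end{equation}
We now bound the same quantity from above. By Proposition \ref{p:est}(ii), the irregular nodes contribute $O(n^{-17\eta})$ to $\E[\phi a_u]$. Proposition \ref{p:plant}, applied to the regular ones, gives
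\[
\E[\phi a_u]=\int_{N_0\le V}\kappa(x)\,\E_x\Big[\phi\,e^{-\sum_{s<u}N_{s+1}(x)\Delta_s+\mathcal E}\Big]\mu_u(dx)+O(n^{-17\eta}).
\]
Where $\phi\ne0$, \eqref{e:tilt} shows that the exponential differs from $1$ by at most
\[
6\sum_{s<u}N_{s+1}(x)\delta_s+2n^{-15\eta}\le1 .
\]
Proposition \ref{p:est}(iii) applies to both $\phi$ and $|\phi|$, so we may replace $\E_x\phi$ and $\E_x|\phi|$ by $\E\phi$ and $\E|\phi|$. With \eqref{e:small} we get
\[
\E[\phi a_u]\le\alpha_u\E\phi+6\,\E|\phi|\sum_{s<u}\delta_s\int\kappa N_{s+1}\,d\mu_u+O(n^{-12\eta}).
\]
By \eqref{e:delta}, this says that $\E[\phi\Delta_u]\le(\delta_u-\delta_0)\E|\phi|+O(n^{-12\eta})$. Comparing with \eqref{e:stein1}, we find $\E|\phi|=O(n^{-8\eta})$.

If $u$ is the first time at which $|\Delta_u|>2\delta_u$, then $|\phi|=1$. Summing over $u$,
\begin{equation}\label{e:good}
\p\big(|\Delta_s|\le2\delta_s\text{ for all }s\le t\big)\ge1-n^{-7\eta}.
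\end{equation}
Finally, the infected nodes at time $t$ form the set $F_w(t)$, where $w$ is the source. The theorem follows from \eqref{e:good}, \eqref{e:deltabound}, \eqref{e:Pi} and Proposition \ref{p:est}(i). \qed

\section{The Lower Bound}\label{s:lower}

\subsection{The cost of one window}

The next theorem concerns a time window that begins within the range of Theorem \ref{t:fluid} and may end arbitrarily late. During the window the network as a whole need not resemble its fluid limit. We show that a few nodes nevertheless have the histories that they would have in the limit.

\begin{theorem}\label{t:window}
For all $\eps,\zeta\in(0,1)$ there is $\gamma>0$ with the following property. Suppose that the integers $0\le t_0\le t_1$ satisfy
\[
t_0\le(1-\eps)\ell_n,\qquad f(t_0)\le\gamma\log n,\qquad f(t_1)-f(t_0)\le2\log2-\zeta .
\]
Then $\p(\nu_n\le t_1,\ \tau_n\le\gamma n\log n)=o(1)$ as $n\to\infty$, uniformly in $t_0$, $t_1$ and the algorithm.
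\end{theorem}

\begin{proof}
Choose an integer $k$ with $(1+4/k)(2\log2-\zeta)\le2\log2-\zeta/2$, and put $L\doteq2^{k-1}$. We use the notation of subsection \ref{ss:estimates} with $t=t_0$, and we require in addition that $\gamma\le\eta/L$.

For a view $x$ at a time $s\ge t_0$, define its \emph{size} $Z(x)$ to be $N_{t_0}(x)$ if all its constituents at time $t_0$ have $N_0\le V$, and $\infty$ otherwise. The size of a node after a round is the sum of the previous sizes of the node and its partners.

\medskip\noindent\emph{Step 1: in the fluid limit many views stay small.} We claim that
\begin{equation}\label{e:pi}
\pi\doteq\mu_{t_1}(Z\le L)\ge\zeta/5 .
\end{equation}
Fix a threshold $h\in\{1,2,4,\dots,L\}$. Call a view \emph{large} if $Z>h$, and let $y_s\doteq\mu_s(Z>h)$. Write $\alpha_s=\alpha^++\alpha^-$, where $\alpha^+$ is the contribution of the large views. Let $y'$ be the probability that a node is large or selects a large node in round $s$. Let $y''$ be the probability that it is large or has a large partner. Then
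\[
y_s\le y'\le(1+\alpha^-)y_s,\qquad 1-y''=(1-y')e^{-\alpha^+},\qquad y_{s+1}=y''+e_s(h).
\]
Here $e_s(h)$ is the probability that the node and its partners all have size at most $h$, while the sum of their sizes exceeds $h$. The derivative $\Lambda'(y)$ of the function \eqref{e:Lambda} is bounded by each of $1/y$, $1/(1-y)$ and $2$. Using these three bounds for the three increments,
\[
\Lambda(y_{s+1})-\Lambda(y_s)\le\alpha^-+\alpha^++2e_s(h)=\alpha_s+2e_s(h).
\]
Suppose that the node has $d$ partners, and that the largest of the $d+1$ sizes is $z$. The event that defines $e_s(h)$ requires $z\le h<(d+1)z$, which holds for at most $d$ powers of two. The mean of $d$ is $2\alpha_s$, so $\sum_he_s(h)\le2\alpha_s$.

For every $h$ we have $y_{t_1}\ge1-\pi$ and, by \eqref{e:small}, $y_{t_0}\le n^{-2}$. Summing over $s$ and averaging over the $k$ thresholds,
\[
\Lambda(1-\pi)\le2n^{-2}+(1+4/k)\big(f(t_1)-f(t_0)\big)\le2n^{-2}+2\log2-\zeta/2 .
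\]
Since $\Lambda(1-\pi)\ge2\log2-2\pi$, this proves \eqref{e:pi}.

\medskip\noindent\emph{Step 2: a cap on the selections.} Modify the network from time $t_0$ on. Whenever more than $\gamma n\log n$ selections have been made in earlier rounds, forbid the nodes with $N_{t_0}>L$ to select. On the event in the theorem the modification has no effect before time $\nu_n$. It is therefore enough to show that the modified network whp has a clean node at time $t_1$.

Each selection increases $N_{t_0}$ at the selecting node. So a node makes at most $L+c$ selections in rounds of the window that it begins with $N_{t_0}\le L$. Consequently
\begin{equation}\label{e:cap}
\sum_{t_0\le s<t_1}a_s\le\gamma\log n+L+2c
\end{equation}
in the modified network and in its planted runs. All constituents of a view with $Z\le L$ still follow $\kappa$. By the remark after Proposition \ref{p:plant}, that proposition applies to such views and to pairs of them. They have $N_0\le2LV\le V^2$.

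\medskip\noindent\emph{Step 3: a weighted count of clean nodes.} Let $U$ be the set of nodes that are clean at time $t_1$ and have $Z\le L$. Put
\[
S\doteq\frac1n\sum_{v\in U}W_v,\qquad
W_v\doteq\exp\sum_{t_0\le s<t_1}N_{s+1}(X_v(t_1))\Delta_s .
\]
By \eqref{e:cap}, $W_v\le n^{2\eta}$ for $v\in U$. Write $\chi\doteq\chi_{t_0}$. By \eqref{e:good}, whp $\chi=1$.

In Proposition \ref{p:plant} the weight $W_v$ cancels exactly the terms with $s\ge t_0$. Where $\chi>0$, the remaining terms sum to $o(1)$ by \eqref{e:tilt}. By Proposition \ref{p:est}(iii) with $\omega\equiv1$, $\E_x\chi=1-o(1)$ uniformly in $x$. Hence
\begin{equation}\label{e:first}
\E[\chi S]=\pi+o(1).
\end{equation}
In the same way, now with $r=2$ and $\chi\le1$, the clean pairs contribute at most $\pi^2+o(1)$ to $\E[\chi S^2]$.

The remaining pairs $(v,v')\in U^2$ have intersecting supports. To count them, consider the graph of the selections made during the window by nodes with $N_{t_0}\le L$. Its out-degrees are at most $L+c$. By \eqref{e:cap}, at most $n\log n$ selections are made in the window, and each hits a given node with conditional probability at most $1/(n-c)$. The number $Y$ of hits thus has $\E e^Y\le n^2$. So, except with probability $n^{-3}$, all in-degrees are at most $6\log n$.

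Suppose that a node $w$ lies in the supports of both $v$ and $v'$. Then some constituent at time $t_0$ of the view of $v'$ belongs to a node of $F_w(t_0)$. This node is within distance $L-1$ of $v'$ in the graph, when directions are ignored. Suppose also that $\chi>0$ and that the in-degree bound and the event of Proposition \ref{p:est}(i) hold. By \eqref{e:Pi}, each $v\in U$ then has at most
\[
V^2\cdot6n^{1-19\eta}\log n\cdot(7\log n)^L\le n^{1-16\eta}
\]
such companions $v'$. So these pairs contribute at most $n^{4\eta}(n^{-16\eta}+2n^{-3})=o(1)$ to $\E[\chi S^2]$.

Together with \eqref{e:first}, this gives $\E[\chi(S-\pi)^2]=o(1)$. By \eqref{e:pi}, whp $S>0$, so $U$ is not empty.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(b)}\label{ss:sum}

Since $g^*(\ell_n)=o(\log n)$, the failure of \eqref{e:lower} implies \eqref{e:H}. It is therefore enough to prove the last statement of the theorem. Assume \eqref{e:H}. The algorithm is size-oblivious, so \emph{the function $f$ is the same for all $n$}. We extend it to real arguments by $f(x)\doteq f(\lfloor x\rfloor)$.

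Let $s_n\doteq\lfloor\beta\log n\rfloor$ with a small constant $\beta>0$. Because $f(t)\le ct$, Theorem \ref{t:fluid} applies with $\eps=1/2$ and $t=s_n$. It shows that whp $\nu_n>s_n$ and
\begin{equation}\label{e:taun}
\tau_n\ge n\,(f(s_n)-1).
\end{equation}
With \eqref{e:H} this gives $f(s_n)=o(\log n)$. Every large integer is some $s_n$, so $f(x)=o(x)$.

Fix an integer $q\ge1$ and $\zeta\in(0,1)$. Put $\theta\doteq A^{1/q}$, and choose $\eps$ with $1/(1-\eps)<\theta$. For large $x$ let
\[
t_0\doteq\lfloor x\rfloor,\qquad m\doteq(c+1)^{\lceil t_0/(1-\eps)\rceil},\qquad t_1\doteq\lfloor g(\ell_m)\rfloor .
\]
Then $t_0\le(1-\eps)\ell_m$, $f(t_0)=o(\log m)$ and $\ell_m\le\theta x$. By \eqref{e:H}, the conclusion of Theorem \ref{t:window} fails for the network of size $m$. So its third assumption fails, and
\begin{equation}\label{e:step}
f(g(\theta x))\ge f(x)+2\log2-\zeta\qquad\text{for all large }x .
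\end{equation}
By \eqref{e:g} and induction, $q$ iterations of the map $x\mapsto g(\theta x)$ lead to a point no larger than $g^{(q)}(\theta^qx)\le g^{(q+1)}(x)$. Thus \eqref{e:step} gives $f(g^{(q+1)}(x))\ge f(x)+q(2\log2-\zeta)$ for large $x$. It follows that
\[
f(x)\ge\frac q{q+1}(2\log2-\zeta)\,g^*(x)-O(1).
\]
Since $q$ and $\zeta$ are arbitrary and $g^*(s_n)=g^*(\ell_n)-O(1)$, the claim follows from \eqref{e:taun}. \qed

\section{A Matching Algorithm}\label{s:upper}

The algorithm has two parts. The infected nodes push the data to most of the network. The susceptible nodes run a sequence of checks to find out whether this has happened.

\subsection{Pushing the data}

We use the counter rule of \cite{demers}, with a parameter $K$. The source is \emph{reached} at time $0$. A reached node selects $c$ peers in every round, and these become reached. It retires after the $K$th round in which it selects a peer that was reached before that round. Infected nodes make no other selections. A node infected in some other way starts to push only if it is later reached, so this part of the algorithm is not affected by the checks. The following is proved in the appendix.

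\begin{proposition}\label{p:monger}
For every $\rho>0$ there is $K$ such that whp at most $\rho n$ nodes are unreached at time $\lfloor\ell_n\rfloor+K$. The expected number of selections ever made by reached nodes is at most $(Kc+c+1)n$.
\end{proposition}

\subsection{Checks}

Fix an integer $q\ge2$. Choose $\eps\in(0,1/10)$ so small that $\theta\doteq1+6\eps$ satisfies $\theta^{3q}\le A$. Put $\rho\doteq(c+1)^{-2/\eps}$, and take $K$ from Proposition \ref{p:monger}.

The $i$th check begins at time $T_i$, where $T_1$ is a large integer and
\[
T_{i+1}\doteq\lfloor g(T_i/\theta)/\theta\rfloor .
\]
By \eqref{e:g},
\begin{equation}\label{e:T}
T_{i+1}\ge g(T_i/\theta^3)\ge\theta T_i,\qquad
T_{i+q}\ge g^{(q)}(T_i/\theta^{3q})\ge g^{(q-1)}(T_i).
\end{equation}
The check consists of five stages of $M\doteq\lceil\eps T_i\rceil$ rounds each, so it is over by time $\theta T_i\le T_{i+1}$. Let
\[
\varphi(y)\doteq1-(1-y)e^{-cy}
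\]
be the fluid limit of a push round, as in \cite{cs}, and let $y_0\in(0,1)$ solve $\varphi^{(M)}(y_0)=1/2$. Only susceptible nodes make selections for the check; a node drops out as soon as it is infected.

\begin{enumerate}
\item Each node becomes a \emph{scout} with probability $y_0$. A scout makes one selection in each round. The scouts that are still susceptible at the end of the stage become \emph{holders} of the all-clear of this check.
\item In each round every holder selects $c$ peers, who become holders.
\item The nodes wait.
\item In each round every non-holder makes one selection with probability $M^{-1/2}$. It becomes a holder if it selects a holder.
\item As in stage 4, but with probability $1$.
\end{enumerate}
None of these rules refers to $n$. The waiting stage serves the sizes at which the data becomes common in the middle of the check. It ensures that a pulling node quickly finds either the all-clear or the data.

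\subsection{Proof of Theorem \ref{t:main}(a)}

\emph{The deadline.} Let $I$ be the first index with $T_I\ge(1+\eps)\ell_n$. By Proposition \ref{p:monger}, whp at most $\rho n$ nodes are susceptible at time $T_I$. Suppose that this holds. A node that makes $M$ selections in check $I$, one per round, then stays susceptible with probability at most $\rho^M\le\rho^{\eps\ell_n}=n^{-2}$. So whp no all-clear is issued. In that case every susceptible node pulls throughout stage 5, and by the same bound all of them are whp infected. Since $T_{I-1}/\theta\le\ell_n$, the check is over by time
\[
\theta T_I\le g(T_{I-1}/\theta)\le g(\ell_n).
\]
Later checks make no selections, because no node is susceptible.

\medskip\noindent\emph{The cost in the fluid limit.} In the fluid limit no node is infected. Put $y_j\doteq\varphi^{(j)}(y_0)$. Since $1-y_{j+1}=(1-y_j)e^{-cy_j}$, stage 2 costs
\[
\sum_{j<M}cy_j=\log\frac{1-y_0}{1/2}\le\log2
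\]
selections per node. Also $\varphi(y)\ge1-e^{-(c+1)y}\ge(c+1)ye^{-(c+1)y}$. Multiplying these inequalities over $j<M$ gives $1/2\ge y_0(c+1)^Me^{-2\log2}$, that is,
\begin{equation}\label{e:y0}
y_0(c+1)^M\le2 .
\end{equation}
So stage 1 costs $My_0$, which tends to $0$ as $i\to\infty$.

In stage 4, a round that begins with a proportion $y\ge1/2$ of holders costs $\alpha=M^{-1/2}(1-y)$ and changes $y$ to $y(1+\alpha)$. Since $\alpha\le(1+M^{-1/2})\log(1+\alpha)$, the stage costs at most $(1+M^{-1/2})\log2$. It leaves a proportion of at most $e^{-\sqrt M/2}$ without the all-clear. Stage 5 therefore costs at most $Me^{-\sqrt M/2}$.

Altogether check $i$ costs at most $2\log2+o(1)$ as $i\to\infty$. By \eqref{e:T}, at most $\frac q{q-1}g^*(x)+O(1)$ checks begin by time $x$. Hence
\begin{equation}\label{e:fupper}
f(x)\le\Big(\frac q{q-1}\,2\log2+o(1)\Big)g^*(x).
\end{equation}

\medskip\noindent\emph{The cost in the network.} Let $t\doteq\lfloor(1-\eps/4)\ell_n\rfloor$. By \eqref{e:fupper}, Theorem \ref{t:fluid} applies, and whp $nf(t)+o(n)$ selections are made before time $t$. The reached nodes make $O(n)$ selections in expectation. It remains to bound the cost of the checks $i\le I$ that end after time $t$. Since $T_{i+1}\ge\theta T_i$, there are $O(1)$ of them. Consider one. By \eqref{e:y0}, stages 1 and 2 each make at most $2n$ selections in expectation.

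We claim that whp at least $n/(5c)$ nodes are holders or are infected when stage 4 begins. Suppose first that $T_i+2M\le t$. Then Theorem \ref{t:fluid} covers the last round $s$ of stage 2. As $\varphi(y)\le(c+1)y$, we have $\alpha_s=cy_{M-1}\ge1/4$. So whp at least $n/(5c)$ nodes select in that round, and each of them is a holder or is infected. Suppose next that $T_i+2M>t$. Then
\[
T_i+3M\ge(1+\eps/2)(T_i+2M)\ge(1+\eps/8)\ell_n,
\]
and the claim follows from Proposition \ref{p:monger}.

On the event in the claim, each selection in stages 4 and 5 makes the selecting node a holder, or infects it, with probability at least $1/(5c)$. These stages then make at most $5cn$ selections in expectation.

Since $g^*(\ell_n)\to\infty$, Markov's inequality shows that whp $o(ng^*(\ell_n))$ selections are made from time $t$ on. Taking $q$ so large that $\frac q{q-1}2\log2<b$ and using \eqref{e:fupper} completes the proof. \qed

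\section{Conclusion}\label{s:conclusion}

When every random selection is counted, a dissemination in a network of known size costs $2\log2$ selections per node. In a network of unknown size the same amount must be paid once for each of the time windows determined by the deadline. In all but a bounded number of these windows, the selections serve only to tell the nodes that they may go on waiting. The fanout enters the answer only through the unit $\log_{c+1}n$ in which the deadline is measured.

The results are asymptotic. The factor $g^*(\ell_n)$ grows very slowly, and the $O(n)$ terms in Section \ref{s:upper} will dominate it at practical sizes. Our algorithm also uses a common starting time and reliable contacts. The lower bound holds even with these advantages, but we have not determined the cost without them.

Theorem \ref{t:main} does not cover deadlines of the form $(1+o(1))\log_{c+1}n$. To treat them by our method, one would need to know how fast $\eps$ may tend to $0$ in Theorem \ref{t:fluid}. It would also be interesting to find the analogue of \eqref{e:main} on sparse networks, where a node learns something about its surroundings by meeting the same neighbors again.

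\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{p:moments}]
Fix $s$ and use induction on $t$; the case $t=s$ is trivial. Let $m$ be the $L^p(\mu_t)$ norm of $N_s$, and put $Y\doteq N_s/m$ and $\beta\doteq\min(1,\alpha_t)^{1/p}$. Since $\mu_t(\kappa>0)\le\beta^p$, H\"older's inequality gives
\begin{equation}\label{e:holder}
\int Y^j\ind\{\kappa>0\}\,d\mu_t\le\beta^{p-j}\qquad(0\le j\le p).
\end{equation}
Under $\mu_{t+1}$ we can write $N_s/m=Q+Q'$ with independent summands. The term $Q$ comes from the old view and the selected views, and $Q'$ comes from the incoming pairs. Below, $C$ depends only on $c$ and $p$.

Given the old view, the selected views contribute a variable with $L^p$ norm at most $c\ind\{\kappa>0\}$. The binomial theorem and \eqref{e:holder} give $\E Q^p\le1+C\beta$.

The variable $Q'$ is compound Poisson, and its $j$th cumulant is $\int\kappa Y^jd\mu_t\le c\beta^{p-j}$. The $j$th moment is the $j$th cumulant plus a sum of products of lower cumulants. Hence $\E(Q')^j\le C\beta$ for $1\le j<p$, and $\E(Q')^p\le c+C\beta$. Expanding once more,
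\[
\E(Q+Q')^p\le1+c+C\beta\le c+2+C^p\alpha_t\le(c+2)e^{C^p\alpha_t}.
\]
This is the induction step.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:monger}]
Reveal the selections of the reached nodes one at a time. Call a selection a \emph{collision} if its target is the source or the target of an earlier one. At most $(c+1)^s$ nodes are reached at time $s$. So the number $G_s$ of collisions in round $s$ is dominated by a binomial variable with mean at most $m_s\doteq2c(c+1)^{2s+1}/n$. Whp $G_s=0$ for all $s\le\ell_n/3$. Since $\E e^{G_s}\le e^{2m_s}$, whp $G_s\le2m_s+\log n$ for all $s\le\ell_n$.

Let $Y_s$ be the number of reached nodes at time $s$ that have made no collision. Then $Y_{s+1}\ge(c+1)Y_s-2G_s$. Dividing by $(c+1)^{s+1}$ and summing, we find that whp
\begin{equation}\label{e:growth}
Y_s\ge(c+1)^s\Big(1-\frac{8(c+1)^s}n-o(1)\Big)\qquad\text{for all }s\le\ell_n .
\end{equation}
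At time $s=\lfloor\log_{c+1}(n/20)\rfloor$ there are therefore at least $n/(40(c+1))$ such nodes. All of them push in each of the next $K$ rounds. They miss a given unreached node with probability at most $e^{-K/80}$. Choose $K$ with $e^{-K/80}\le\rho/2$. Changing one of their at most $Kn$ lists changes the number of missed nodes by at most $c$, so the bounded differences inequality proves the first claim.

For the second claim, each node has at most $K$ rounds in which it selects a previously reached peer. These rounds account for at most $Kcn$ selections. Every other selection lands on a node that is unreached at the start of the round. Suppose that such a node receives $\lambda\le c$ selections in conditional expectation. It is then reached with probability at least $1-e^{-\lambda}\ge\lambda/(c+1)$. Each node is reached only once, so the expected number of these selections is at most $(c+1)n$.
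\end{proof}

\begin{proof}[Proof of the second claim of Proposition \ref{p:known}]
Fix a small $\beta>0$. The algorithm has four stages. The second and third last a bounded number of rounds, so we may apply the law of large numbers to them one round at a time.

First run plain push for $s\doteq\lfloor\log_{c+1}(\beta n)\rfloor$ rounds. This costs at most $\beta n$ selections. The proof of \eqref{e:growth} applies to plain push as well. So whp the infected proportion lies between $(1-9\beta)z$ and $z$, where $z\doteq(c+1)^s/n\ge\beta/(c+1)$.

Next let each infected node make one selection per round with probability $\beta$. Up to $o(1)$, a round changes the infected proportion $y$ to $\psi(y)\doteq1-(1-y)e^{-\beta y}$, and it costs $\beta y=\log\frac{1-y}{1-\psi(y)}$ per node. Run $j$ rounds, where $j$ is the least integer with $\psi^{(j)}(z)\ge1/2$. The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi^{(j)}((1-9\beta)z)\ge(1-9\beta)/2$. The stage thus ends at a proportion $1/2+O(\beta)$ and costs $\log2+O(\beta)$ per node.

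Then let each susceptible node make one selection per round with probability $\beta$. Up to $o(1)$, a round costs $\alpha=\beta(1-y)\le(1+\beta)\log(1+\alpha)$ per node and changes $y$ to $y(1+\alpha)$. A bounded number of rounds bring $y$ above $1-\beta$, at a cost of $\log2+O(\beta)$ per node.

Finally let each susceptible node make one selection in every round until it is infected. Whp this costs at most $2\beta n$ selections. Put $r\doteq\lceil(\log n)^{2/3}\rceil$. By Markov's inequality, the susceptible proportion after $r$ rounds is whp at most $e^{-r}$. Given this, some node is susceptible after $r$ more rounds with probability at most $ne^{-r^2}=o(1)$.

In total the algorithm uses $(2\log2+O(\beta))n$ selections and at most $(1+o(1))\ell_n$ rounds.
\end{proof}

\end{document}
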